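# Sparsest Control Packets for Rate-Limited Networks: A Threshold at Plant Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse packetized predictive control, the controller sends the input sequence with the fewest nonzero entries among those that meet a quadratic cost bound. We ask what it costs to find this packet and to describe its support, when the single-input time-invariant plant has fixed order $n$ and the horizon $N$ grows. In the worst case, both costs jump between orders two and three. For $n\le2$, a sparsest packet can be found in $O(N^3)$ operations, and $O(N^2)$ supports serve all states. For each fixed $n\ge3$ the problem is NP-hard, even with the stabilizing Riccati tuning and with the instance encoded in the measured state alone. The hard plants are unstable, vary with $N$, and have exponentially small entries. For $n=3$ and suitable $N$-dependent weights, each of the $2^N$ supports is the only optimal one for some state. In contrast, for every reachable plant with Riccati terminal weight, allowing $2n+1$ extra entries reduces the location information to $O(n^2\log N)$ bits.

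## 1 Introduction

A controller that reaches its actuator through a network must cope with lost packets and a limited bit-rate. *Packetized predictive control* (PPC) handles the losses by sending, at every step, the inputs planned for the next $N$ steps. The actuator plays out its latest plan while the link is down [3]. To lower the rate, Nagahara, Quevedo and Østergaard [1, 2] proposed sending the plan with the fewest nonzero entries among those that meet a quadratic cost bound. They showed how to tune the bound for asymptotic stability under bounded dropouts. Disturbances were treated later in [4].

Such a packet has to be found, and the positions of its nonzero entries have to be sent. For the first task, [1, 2] use a greedy method and cite Natarajan [5] for NP-hardness. For the second, [1] appends a bit mask of length proportional to $N$. However, Natarajan's theorem concerns an arbitrary matrix, whereas the matrix in PPC comes from a time-invariant plant. At a given plant order, an instance consists of a bounded number of scalars, however long the horizon. Is the sparsest packet still hard to find, and is a bit mask needed to describe it?

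We show that the answer to both questions is no up to order two (Theorem 3.1) and, in the worst case, yes at order three (Theorems 4.1 and 5.1). We also show that the need for a bit mask disappears if $2n+1$ additional entries are allowed (Theorem 5.2).

The closest algorithms are the dynamic program of Gao and Li [6] for cardinality-constrained LQ control, which is efficient for a scalar state, and the shortest-path method of Lee, Gómez and Atamtürk [7], in which the input acts freely on the whole state. Our second-order algorithm is a short extension of these ideas, and our main result is the matching hardness theorem. Sparse quadratic programs with banded matrices are known to be NP-hard; see [8, 9]. Hardness is also known for switched linear systems of growing dimension [10] and for planar piecewise affine systems with a growing number of pieces [11]. In each of these settings, the number of parameters grows with the instance. We know of no published hardness result for the PPC problem at fixed order. A recent survey of sparsity in control is [12].

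Our reduction borrows two ideas. The forcing of digits comes from the theory of unique expansions in non-integer bases [13], and the use of one universal linear system for all instances of a given size follows Bruck and Naor [14].

Section 2 recalls the packet design, and Section 3 solves it for second-order plants. Section 4 proves NP-hardness from order three on. Section 5 studies the location information, and Section 6 concludes.

**Notation.** We write $\|x\|_P^2=x^\top Px$, and $\|u\|_0$ for the number of nonzero entries of $u$. The Euclidean, $\ell^2$ and induced norms are denoted by $\|\cdot\|$. For a finite or infinite sequence $v=(v_0,v_1,\dots)$, we put $v(z)=\sum_t v_tz^t$. A *word* is an element of $\{0,1\}^N$, indexed from $0$. In complexity statements, $A,B,Q,\mathcal E,x$ are rational and written in binary, and $N$ is written in unary.

## 2 Packetized Control with Sparsest Packets

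Let the plant be
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R,$$
with $(A,B)$ reachable. A measured state $x$ and a packet $u=[u_0,\dots,u_{N-1}]^\top$ give the predictions $x_0=x$, $x_{t+1}=Ax_t+Bu_t$, and the cost
$$J(x,u)=\|x_N\|_P^2+\sum_{t=1}^{N-1}\|x_t\|_Q^2 .$$
The design problem of [1] is
$$(\mathbf P_0):\qquad s(x)=\min\{\|u\|_0:\ J(x,u)\le x^\top Wx\}.$$
We call a packet *feasible* if it meets the constraint, and *sparsest* if it also attains the minimum. Throughout, $Q>0$, and $P>0$ and $W$ satisfy
$$P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q,\qquad W=P-Q+\mathcal E,\quad \mathcal E>0. \tag{1}$$

**Definition 2.1 (Admissible Tolerance).** Let $\rho=1-\lambda_{\min}(QP^{-1})$ and $c=c_1\sum_{i=0}^{N-1}\rho^i$. Here $c_1$ is the maximum of $\|x_t\|_P^2/J(0,u)$ over $1\le t\le N$ and $u\neq0$, with $x_0=0$. The tolerance is *admissible* if $0<\mathcal E<(1-\rho)P/c$.

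This is the tuning rule of [1]. Under it, feasible packets asymptotically stabilize the loop, provided that the first packet arrives and at most $N-1$ consecutive packets are lost [2, Lemma 13 and Theorem 14].

We will use the following standard facts. Put $R=B^\top PB$ and $K=-R^{-1}B^\top PA$. For an infinite input sequence, let $J_\infty=\sum_{t\ge1}\|x_t\|_Q^2$.

**Lemma 2.2.** The matrix $A+BK$ is Schur stable, $c_1=1$, and
$$J(x,u)=x^\top(P-Q)x+R\sum_{t=0}^{N-1}(u_t-Kx_t)^2. \tag{2}$$
A packet is feasible if and only if it has an infinite extension with $J_\infty\le\min J_\infty+x^\top\mathcal Ex$.

*Proof.* By (1),
$$\|x_{t+1}\|_P^2=\|x_t\|_P^2-\|x_t\|_Q^2+R(u_t-Kx_t)^2.$$
Taking $u_t=Kx_t$ proves stability, and summing gives (2). For $x_0=0$, partial sums give $\|x_t\|_P^2\le J(0,u)$, with equality for $t=N$ and $u=[0,\dots,0,1]^\top$. If $J_\infty<\infty$, then $x_t\to0$, so $J_\infty$ is given by (2) with the sum taken over all $t\ge0$. Hence $\min J_\infty=x^\top(P-Q)x$, and the best extension of a packet has $J_\infty=J(x,u)$. ∎

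## 3 Design for Second-Order Plants

For $n=2$, an unconstrained input moves the next state freely along $B$, so only one scalar of the past matters. This leads to an exact algorithm.

**Theorem 3.1 (Order at Most Two).** Let $n\le2$. In $O(N^3)$ arithmetic operations, one can compute a list of at most $1+N(N+1)/2$ sets which, for every state, contains the support of a sparsest packet. Given the state, that packet is found in $O(N^2)$ further operations. For rational data, the bit complexity is polynomial.

*Proof.* For $n=1$ we have $A+BK=0$, so either $0$ or $[Kx,0,\dots,0]^\top$ is sparsest. Let $n=2$, and let $C\ne0$ be a row vector with $CB=0$.

Consider inputs supported in a set $S$ with $\min S=t$. As $u_t$ varies, $x_{t+1}$ ranges over the line $\{y: Cy=CAx_t\}$. By homogeneity, the least cost contributed by $x_{t+1},\dots,x_N$ is $\pi_S\,(CAx_t)^2$, where $\pi_S$ does not depend on the state. We have
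$$\pi_{\{t\}}=\min_{Cy=1}\Big\{\sum_{i=0}^{N-t-2}\|A^iy\|_Q^2+\|A^{N-t-1}y\|_P^2\Big\}.$$
If $S=\{t\}\cup S'$ and $\min S'=t'>t$, then $\pi_S=f_{t'-t}(\pi_{S'})$, where
$$f_j(\pi)=\min_{Cy=1}\Big\{\sum_{i=0}^{j-1}\|A^iy\|_Q^2+\pi\,(CA^jy)^2\Big\}.$$

Let $\pi(t,r)$ be the least $\pi_S$ with $\min S=t$ and $|S|=r$. Each $f_j$ is nondecreasing, so for $r\ge2$,
$$\pi(t,r)=\min_{t<t'\le N-r+1}f_{t'-t}\big(\pi(t',r-1)\big).$$
After tabulating the powers of $A$ and the partial sums, each evaluation of $f_j$ takes $O(1)$ operations. Thus all $\pi(t,r)$, and minimizing sets $S(t,r)$, are found in $O(N^3)$ operations. These sets and the empty set form the list.

Given $x$, first test the zero packet. If it is infeasible, take the least $r$ for which some $t$ satisfies
$$\sum_{i=1}^{t}\|A^ix\|_Q^2+\pi(t,r)(CA^{t+1}x)^2\le x^\top Wx .$$
This $r$ equals $s(x)$. A forward pass through the minimizers $y$ gives a feasible packet supported in $S(t,r)$. By minimality of $r$, its support is all of $S(t,r)$.

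Finally, take $C$ rational. Equation (1) says that $P=Q+\bar\pi A^\top C^\top CA$ with $\bar\pi=f_1(\bar\pi)$. Since $f_1$ is a ratio of affine functions and $f_1(0)>0$, the entries of $P$ lie in an extension of $\mathbb Q$ of degree at most two. Each $\pi_S$ is the value of a least-squares problem in at most $N$ unknowns over that field. It is therefore a ratio of determinants and has polynomial bit length. ∎

## 4 Complexity Analysis

For $n\ge3$, $N\ge1$ and $z\in[\frac12,\frac{10}{19}]$, put $\eta=2^{-20N}$ and consider the design
$$A=\operatorname{diag}\big(0,\,1,\,\tfrac1z,\,\tfrac14,\dots,\tfrac1n\big),\quad
B=\big[1,\,\eta,\,\eta,\,\tfrac\eta n,\dots,\tfrac\eta n\big]^\top,\quad Q=I,\quad \mathcal E=\eta^4I. \tag{3}$$
The eigenvalues are distinct and $B$ has no zero entry, so the plant is reachable. The last $n-3$ modes only pad the order. Their total energy in response to an input $u$, from zero initial conditions, is at most
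$$(n-3)\big(\tfrac\eta n\big)^2\big(\tfrac43\big)^2\|u\|^2\le\tfrac16\eta^2\|u\|^2. \tag{4}$$

We reduce from *exact cover by 3-sets*, which is NP-complete [15]. Given a collection $\mathcal C$ of three-element subsets of $\{1,\dots,q\}$, it asks whether some of them partition $\{1,\dots,q\}$.

**Theorem 4.1 (NP-Hardness).** Fix $n\ge3$. From $q\ge3$ alone, one can compute in time polynomial in $q$ a horizon $N$ and a rational $z$ such that the design (3) has an admissible tolerance and the following properties.

1. From any $\mathcal C$, one can compute in polynomial time a rational state $x$ and an integer $\nu$ such that $s(x)\le N-\nu$ if and only if $\mathcal C$ contains an exact cover.
2. Exact cover can be decided in polynomial time using any procedure that, for this design and a given rational state, returns a number within $1/4$ of the first entry of some sparsest packet.

In particular, $(\mathbf P_0)$ is NP-hard for every fixed $n\ge3$.

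Because the design does not depend on $\mathcal C$, off-line computation does not remove the difficulty. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no circuits of size polynomial in $N$ and the bit length of $x$ evaluate these control laws.

The proof starts the integrator far from the origin, relative to its input gain. The cost then favors $u_t\approx1$ throughout the packet, and every zero entry costs about one unit wherever it is placed. The unstable mode distinguishes between placements through the number $\sum_{t:u_t=0}z^t$. We choose $z$ so that matching this number to a target is hard.

We first check the tuning.

**Lemma 4.2.** The tolerance in (3) is admissible.

*Proof.* Let $\|x\|=1$ and $\lambda=1/z\in[1.9,2]$, and denote components by superscripts. Apply
$$\eta u_0=\frac{x^{(2)}-\lambda^2x^{(3)}}{\lambda-1},\qquad \eta u_1=-x^{(2)}-\eta u_0,\qquad u_t=0\quad(t\ge2).$$
Then $|\eta u_0|<5$ and $|\eta u_1|<6$, and components two and three vanish from time two on. The first component contributes at most $61/\eta^2$ to $J_\infty$. Using (4), the others contribute less than $100$. Hence $I\le P\le100\eta^{-2}I$. Since $1-\rho=1/\lambda_{\max}(P)$ and $c\le N$,
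$$(1-\rho)P/c\ge\frac{\eta^2}{100N}I>\eta^4I. \qquad ∎$$

### 4.1 From Exact Covers to Expansions

**Lemma 4.3.** From $q$, one can compute $N$ and rationals $z\in[\frac12,\frac{10}{19}]$ and $\varepsilon\in[4^{-N},1]$. From $\mathcal C$, one can then compute a rational $\beta\in[0,3]$ and an integer $\nu\in[9,N]$. Both computations take time polynomial in $q$, and the following hold.

(a) If $\mathcal C$ contains an exact cover, then some word $d$ with $\nu$ ones, beginning with $01$ or $10$, satisfies $|d(z)-\beta|\le\varepsilon/100$.

(b) If a word $d$ satisfies $|d(z)-\beta|<\varepsilon$, then there is an exact cover $\mathcal C'\subseteq\mathcal C$ such that $\{1,2,3\}\in\mathcal C'$ exactly when $d_0=1$.

*Proof. Step 1: a universal system.* Introduce binary unknowns $X_T,X_T'$ for every three-element set $T\subseteq\{1,\dots,q\}$. Impose
$$X_T+X'_T=\begin{cases}1,&T\in\mathcal C,\\0,&T\notin\mathcal C,\end{cases}\qquad\quad \sum_{T\ni j}X_T=1\quad(1\le j\le q).$$
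Write this as $MX=b$, where $M\in\{0,1\}^{h\times m}$ depends only on $q$, and $b\in\{0,1\}^h$. Solutions correspond to exact covers, and each has $|\mathcal C|$ ones. Index the rows by $e=1,\dots,h$ and the columns by $i=0,\dots,m-1$, with $X_0=X_{\{1,2,3\}}$.

*Step 2: the base.* Let $g$ be the least even integer with $1.9^g\ge1000m$. Put
$$L=g(h+1),\qquad N=2Lm^3,\qquad \sigma_i=mi^2+i<m^3.$$
The $\sigma_i$ form a Sidon set, meaning that a nonzero difference $\sigma_i-\sigma_j$ determines $(i,j)$. Indeed, for $i>j$, division by $m$ yields $i^2-j^2$ and $i-j$. Define
$$p(\tau)=1-\tau-\tau^2-\tau^3-\tau^4+(1-\tau)\sum_{e,i}M_{ei}\,\tau^{N-L\sigma_i+ge}.$$
The exponents in the sum are distinct positive multiples of $g\ge12$. Hence $p$ has coefficients in $\{0,\pm1\}$. On $[\frac12,\frac{10}{19}]$ we have $|p'|<5$, and the last term of $p$ lies in $[0,10^{-3}]$. The first five terms sum to $1/16$ at $\tau=\frac12$ and to less than $-0.025$ at $\tau=\frac{10}{19}$.

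Bisection therefore gives a rational $z$ in this interval, of $O(N)$ bits, with $|p(z)|\le4^{-N}$. Put
$$\delta=z^g\le\frac1{1000m},\qquad \kappa=(1-z)z^N,\qquad \varepsilon=\tfrac12\kappa\delta^h .$$
Since $z\ge\frac12$ and $g(h+2)+3\le N$,
$$|p(z)|\le4^{-N}\le\tfrac12\kappa\delta^{h+2}\le\varepsilon\le z^N/4000. \tag{5}$$

*Step 3: the words.* Start from the word $0101\cdots01$, viewed as $N/2$ pairs. For each $j$, replace the six digits starting at position $L\sigma_j$ by $011110$, and call this block *switch $j$*. The switches are disjoint and lie in the first half. Denote the resulting word by $d^0$.

Adding $\tau^{L\sigma_j}p(\tau)$ to $d^0(\tau)$ turns switch $j$ into $100000$. For each $(e,i)$ with $M_{ei}=1$, it also adds the term
$$(1-\tau)\tau^{N+g\iota},\qquad \iota=e+(h+1)(\sigma_j-\sigma_i).$$
For $i\ne j$, the integer $\iota$ determines $(e,i,j)$. There are three cases.

- If $i>j$, then $N/2<N+g\iota\le N-g$. The term turns a pair $01$ in the second half into $10$, and no pair is changed twice.
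- If $i=j$, then $\iota=e$.
- If $i<j$, then $\iota\ge h+2$.

Consequently, for every $X\in\{0,1\}^m$, the coefficients of degree less than $N$ in
$$d^0(\tau)+p(\tau)\sum_jX_j\tau^{L\sigma_j} \tag{6}$$
form a word $d^X$. It has $N/2+m-3\sum_jX_j$ ones, and its digit at position $L\sigma_j$ is $X_j$. Set
$$\beta=d^0(z)-\kappa\sum_eb_e\delta^e,\qquad \nu=N/2+m-3|\mathcal C|.$$
Both lie in the stated ranges, since $z\le d^0(z)\le\frac{19}9$ and $|\mathcal C|\le m/2$. Evaluating (6) at $z$ gives
$$\beta-d^X(z)=\kappa\Big(\sum_{e=1}^h\big((MX)_e-b_e\big)\delta^e+\vartheta\Big),\qquad|\vartheta|\le2\delta^{h+2}. \tag{7}$$
Here $\vartheta$ collects the terms with $i<j$, which total at most $\delta^{h+2}/(1-\delta)$, and the multiple of $p(z)$, which by (5) is at most half that bound.

If $MX=b$, then $d^X$ has $\nu$ ones and $|\beta-d^X(z)|\le4\delta^2\varepsilon$. This proves (a).

*Step 4: no other word comes close.* The coefficients of $\delta^e$ in (7) are integers of modulus at most $m$. Thus $|\beta-d^X(z)|\le z^N/1000$ for every $X$. If $MX\ne b$, the first nonzero coefficient dominates, and
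$$|\beta-d^X(z)|\ge\kappa\big(\delta^h(1-2m\delta)-2\delta^{h+2}\big)\ge\varepsilon. \tag{8}$$

Let $d$ be any word with $|d(z)-\beta|<\varepsilon$, and put $X_j=d_{L\sigma_j}$. Suppose that $d\ne d^X$, and let $t$ be the first position at which they differ. Then $t$ is not the first position of a switch.

We claim that for some $i\in\{1,2,3\}$, either $t+i\ge N$ or $d^X_{t+i}=d^X_t$. This is clear if the pair after the one containing $t$ is $01$, $10$ or absent. Otherwise that pair is the second or third pair of a switch. Then $t\in L\sigma_j+\{1,2,3\}$ for some $j$, and $d^X_{t+1}=d^X_t$.

Hence the coefficient of $d-d^X$ at $t+i$ is zero or has the same sign as the one at $t$. It follows that
$$|d(z)-d^X(z)|\ge z^t\Big(1-\frac z{1-z}+z^3\Big)\ge z^N\Big(1-\frac{10}9+\frac18\Big)=\frac{z^N}{72}.$$
So $|d(z)-\beta|\ge z^N(\frac1{72}-\frac1{1000})>\varepsilon$, a contradiction. Therefore $d=d^X$, and (8) gives $MX=b$. Since $\sigma_0=0$, we have $d_0=X_0$, which proves (b). ∎

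### 4.2 From Expansions to Packets

The *zero pattern* of a packet is the word with $d_t=1$ exactly when $u_t=0$.

**Lemma 4.4.** Consider the design (3). Let $\nu\in\{0,\dots,N\}$, $|\beta|\le3$ and $4^{-N}\le\varepsilon\le1$. Put
$$\gamma=1+\frac\eta2+\frac{\eta z}{1-z},\qquad \xi_0=\frac z\gamma\Big(\beta-\frac1{1-z}\Big),\qquad \mu=(1-z^2)\beta^2.$$
Let $x=[\chi,\,-1,\,\eta\xi_0,\,0,\dots,0]^\top$, where $\chi$ is such that
$$\varepsilon^2/50\le x^\top\mathcal Ex+\mu-\nu\le\varepsilon^2/20. \tag{9}$$

(a) Let $d$ be a word with $\nu$ ones and first zero at position $t_0$, with $t_0=N$ if there is none. If $|d(z)-\beta|\le z^{t_0}\varepsilon/50$, then some feasible packet has $u_t=0$ whenever $d_t=1$.

(b) A feasible packet with at least $\nu$ zero entries has exactly $\nu$. Its zero pattern $d$ satisfies $|d(z)-\beta|<\varepsilon$, and its nonzero entries exceed $3/5$.

*Proof.* We repeatedly use the bound $2^NN^2\eta\le10^{-4}\varepsilon^2$.

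*Step 1: a change of input.* Consider infinite input sequences. Write the second and third components of $x_t$ as $-\zeta_t$ and $\eta\xi_t$, so that
$$\zeta_0=1,\qquad \zeta_{t+1}=\zeta_t-\eta u_t,\qquad \xi_{t+1}=\xi_t/z+u_t .$$
Define $v_t=(1+\eta/2)u_t-\zeta_t$. The map $u\mapsto v$ is a causal bijection. In terms of $v$, the recursion for $\zeta$ has the stable pole $(1-\eta/2)/(1+\eta/2)$. Thus $v\in\ell^2$ if and only if $u,\zeta\in\ell^2$. In that case,
$$\zeta(z)=\frac{1-\eta z\,u(z)}{1-z},\qquad v(z)=\gamma u(z)-\frac1{1-z}.$$

For $u\in\ell^2$, the sequence $\xi$ is in $\ell^2$ if and only if $\xi_0=-z\,u(z)$. Then $\xi_t=-\sum_{j\ge0}z^{j+1}u_{t+j}$, so $\|\xi\|\le\frac{10}9\|u\|$. By the choice of $\xi_0$,
$$J_\infty<\infty\iff v\in\ell^2\ \text{ and }\ v(z)=-\beta. \tag{10}$$

*Step 2: the cost.* Let $J_0=\frac1\eta-\frac12$. Direct expansion gives
$$u_t^2+\zeta_{t+1}^2=v_t^2+\tfrac{\eta^2}4u_t^2+J_0(\zeta_t^2-\zeta_{t+1}^2).$$
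The first component of $x_{t+1}$ is $u_t$. Summing over $t$ and using (4), we obtain, whenever (10) holds,
$$J_\infty=J_0+\|v\|^2+\Lambda,\qquad 0\le\Lambda\le\big(\tfrac14+\tfrac{100}{81}+\tfrac16\big)\eta^2\|u\|^2\le2\eta^2J_\infty .$$
In particular, $\Lambda\le5\eta$ if $\|v\|^2\le1/\eta$.

The least value of $\|v\|^2$ subject to $v(z)=-\beta$ is $\mu\le27/4$. Hence $\min J_\infty-J_0\in[\mu,\mu+5\eta]$. Put $\Theta=\min J_\infty-J_0+x^\top\mathcal Ex$. By Lemma 2.2, a packet is feasible exactly when some extension satisfies (10) and $\|v\|^2+\Lambda\le\Theta$. By (9),
$$\nu+\varepsilon^2/50\le\Theta\le\nu+\varepsilon^2/10. \tag{11}$$

*Step 3: the effect of zeros.* Suppose that $u_t=0$ on a set $Z\subseteq\{0,\dots,N-1\}$ with indicator word $d$, and that $\sum_{t<N,\,t\notin Z}|v_t|\le2N$. Off $Z$ we have $|u_t|\le|\zeta_t|+|v_t|$. Induction, using $|\zeta_j|\le2$ for $j<t$, gives $|\zeta_t-1|\le4\eta N$ for $t\le N$. Since $v_t=-\zeta_t$ on $Z$,
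$$\Big|\sum_{t\in Z}v_t^2-|Z|\Big|\le9\eta N^2,\qquad \Big|\sum_{t\in Z}v_tz^t+d(z)\Big|\le9\eta N. \tag{12}$$

*Step 4: proof of (a).* For $|\alpha|\le\varepsilon/25$, define an input by $u_t=0$ where $d_t=1$, by $v_{t_0}=\alpha$, and by $v_t=0$ at all other times. By (12),
$$|v(z)+\beta-\alpha z^{t_0}|\le z^{t_0}\varepsilon/50+9\eta N\le z^{t_0}\varepsilon/25 .$$
By continuity in $\alpha$, some such $\alpha$ gives $v(z)=-\beta$. For this input,
$$\|v\|^2+\Lambda\le\nu+9\eta N^2+\varepsilon^2/625+5\eta<\Theta,$$
so its first $N$ entries form a feasible packet.

*Step 5: proof of (b).* Let $Z$ be the zero set of the packet, and take an extension satisfying (10) and $\|v\|^2\le\Theta$. As $\Theta\le N+1$, the Cauchy–Schwarz inequality shows that Step 3 applies. Thus
$$|Z|+\sum_{t\notin Z}v_t^2\le\nu+\varepsilon^2/10+9\eta N^2\le\nu+\varepsilon^2/9 .$$
Hence $|Z|=\nu$ and $\sum_{t\notin Z}v_t^2\le\varepsilon^2/9$. By (10) and (12),
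$$|d(z)-\beta|\le9\eta N+\tfrac\varepsilon3(1-z^2)^{-1/2}<\varepsilon.$$
Finally, for $t<N$ outside $Z$, we have $u_t=(\zeta_t+v_t)/(1+\eta/2)>3/5$. ∎

### 4.3 Proof of Theorem 4.1

Take $N,z,\varepsilon,\beta,\nu$ from Lemma 4.3 and $x$ as in Lemma 4.4. The function $\chi\mapsto x^\top\mathcal Ex$ is a rational quadratic with positive leading coefficient. Its value at $0$ is less than $2$, while $\nu-\mu>2$. Bisection therefore finds a rational $\chi$ satisfying (9) in polynomial time.

If an exact cover exists, parts (a) of the two lemmas, with $t_0\le1$, give $s(x)\le N-\nu$. If $s(x)\le N-\nu$, parts (b) give an exact cover. This proves the first claim.

For the second, suppose that a cover exists. By parts (b), every sparsest packet has $u_0=0$ or $u_0>3/5$. In the first case, some cover contains $\{1,2,3\}$. In the second, some cover omits it. Accuracy $1/4$ separates the two cases.

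Now process the sets $T\in\mathcal C$ in turn, skipping those already deleted. Relabel the elements so that $T=\{1,2,3\}$, and call the procedure at the state that encodes the current collection. If the answer is below $0.3$, delete the other sets that meet $T$. Otherwise delete $T$. Each step preserves the existence of a cover, and deletions never create one. The surviving sets are pairwise disjoint, so it remains only to check whether they cover $\{1,\dots,q\}$. ∎

**Remark 4.5 (Cardinality-Constrained LQ Control).** For $n=3$, the first state in (3) only stores the previous input. Thus $J$ is the ordinary LQ cost, with unit state and input weights and Riccati terminal weight, of the plant $(\operatorname{diag}(1,1/z),[\eta,\eta]^\top)$. If a cover exists, any minimizer of $J$ subject to $\|u\|_0\le N-\nu$ is feasible for $(\mathbf P_0)$, and its zero pattern displays a cover. With this terminal weight, the problem that [6] solves efficiently for a scalar state is therefore NP-hard for time-invariant plants with two states.

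## 5 Bit-rate Analysis

We now consider the bits that describe the support of a packet. Quantization of the nonzero values is a separate matter and is not treated here. By Theorem 3.1, about $2\log_2N$ location bits suffice when $n\le2$. At order three, a full bit mask can be necessary.

**Theorem 5.1 (All Supports Occur).** Let $N\ge1$, and consider the design (3) with $n=3$ and $z=1/2$. For every $S\subseteq\{0,\dots,N-1\}$, there is a nonempty open cone of states on which every sparsest packet has support $S$. Hence any fixed-length code for the supports of sparsest packets needs $N$ bits.

After rescaling the states, this is the fixed plant $A=\operatorname{diag}(0,1,2)$, $B=[1,1,1]^\top$, with the weight $Q=\operatorname{diag}(1,\eta^2,\eta^2)$.

*Proof.* Let $d$ be the indicator word of the complement of $S$, let $\nu$ be its number of ones, and put $\varepsilon=2^{-N}$. For $\beta=d(z)$, the Cauchy–Schwarz inequality gives $\mu\le\nu$. At $\chi=0$ we have $x^\top\mathcal Ex\le2\eta^4<\varepsilon^2/50$, so some $\chi$ satisfies (9) strictly. Therefore (9) and $|\beta-d(z)|<z^N\varepsilon/50$ hold on a nonempty open set of pairs $(\chi,\beta)$.

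For these states, Lemma 4.4(a) shows that every sparsest packet has at least $\nu$ zeros. By Lemma 4.4(b), its zero pattern $d'$ satisfies $|d'(z)-d(z)|<2^{1-N}$. The values of distinct words at $z=1/2$ differ by at least $2^{1-N}$, so $d'=d$.

These states form an open subset of the plane $x^{(2)}=-1$. Since $(\mathbf P_0)$ is homogeneous, their positive multiples give the cone. ∎

The next result shows that this cost comes from insisting on the exact minimum.

**Theorem 5.2 (Few Supports Nearly Suffice).** For every reachable plant of order $n$, all weights satisfying (1), and every $N$, there is a list of at most $(2N)^{4n(n+1)}$ index sets with the following property. For each state $x$, some feasible packet is supported in a listed set of size at most $s(x)+2n+1$.

*Proof.* The empty set serves $x=0$. By homogeneity, normalize all other states so that $x^\top\mathcal Ex=R$.

*Step 1: a banded description.* Let $D$ be the $N\times N$ down-shift matrix. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $A$ and $A+BK$, and put
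$$T_A=\prod_{i=1}^n(I-\lambda_iD),\quad T_K=\prod_{i=1}^n(I-\lambda'_iD),\quad \mathcal M=\prod_{i=1}^n\max(1,|\lambda_i|),\quad \Gamma=(2N)^n.$$
Let $u^\star_t(x)=K(A+BK)^tx$. The transfer function from $u_t-Kx_t$ to $u_t-u_t^\star(x)$, in the delay variable $\tau$, is
$$1+\tau K\big(I-\tau(A+BK)\big)^{-1}B=\frac{\det(I-\tau A)}{\det(I-\tau(A+BK))}.$$
By (2), the feasible packets are therefore exactly
$$u=u^\star(x)+T_Aw,\qquad w\in\mathbb R^N,\quad\|T_Kw\|\le1. \tag{13}$$
Factor by factor, $\|T_K\|\le2^n$, $\|T_K^{-1}\|\le N^n$ and $\|T_A\|\le2^n\mathcal M$. Hence a feasible packet can have $u_t=0$ only if $|u_t^\star(x)|\le\mathcal M\Gamma$.

*Step 2: $n+1$ entries create slack.* Let $y=T_Kw$ with $\|y\|\le1$. Since $\|T_K^\top y\|\ge N^{-n}\|y\|$, some column $j$ of $T_K$ has inner product with $y$ of modulus at least $N^{-n-1/2}\|y\|$. Minimizing over $w_j$ alone gives a vector $\tilde w$ with
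$$\|T_K\tilde w\|\le\Big(1-\frac1{N\Gamma^2}\Big)^{1/2}\le1-\frac1{2N\Gamma^2}. \tag{14}$$
This changes the packet only at positions $j,\dots,j+n$.

*Step 3: $n$ entries absorb a perturbation.* We claim that for every $r\in\mathbb R^N$ there is $w'\in\mathbb R^N$ with
$$(T_Aw')_t=r_t\quad(n\le t<N),\qquad\|w'\|\le N^n\|r\|/\mathcal M. \tag{15}$$
Put $Y_i=(I-\lambda_iD)^{-1}$ if $|\lambda_i|\le1$, and $Y_i=-\sum_{l=1}^{N-1}\lambda_i^{-l}(D^\top)^l$ otherwise. Then $\|Y_i\|\le N/\max(1,|\lambda_i|)$, and $(I-\lambda_iD)Y_i$ differs from $I$ at most in row $0$. Each further factor of $T_A$ spreads such an error by at most one position. So $T_AY_n\cdots Y_1r$ agrees with $r$ from position $n$ on, and the real part of $Y_n\cdots Y_1r$ satisfies (15).

*Step 4: the list.* Let $\Delta=\mathcal M/(2N^2\Gamma^3)$. Group the normalized states by the signs, in $\{-,0,+\}$, of the affine functions
$$u_t^\star(x)-l\Delta,\qquad 0\le t<N,\quad l\in\mathbb Z,\quad |l|\le2N^2\Gamma^4.$$
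There are $H\le5N^3\Gamma^4$ such functions. An arrangement of $H$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Hi$ faces [16]. Hence the number of groups is at most $(2H+1)^n<(2N)^{4n(n+1)}$.

In each group, choose a state $x$ with the least $s(x)$. Choose a sparsest packet for it, with zero set $Z$, and take $j$ and $\tilde w$ from Step 2. Put on the list the union of its support with those positions among $0,\dots,n-1$ and $j,\dots,j+n$ that are less than $N$.

Let $x'$ be in the same group. The listed set has at most $s(x')+2n+1$ elements. By Step 1, $|u_t^\star(x)|\le\mathcal M\Gamma=2N^2\Gamma^4\Delta$ on $Z$, so $|u_t^\star(x)-u_t^\star(x')|\le\Delta$ there. Apply (15) with $r=u^\star(x)-u^\star(x')$ on $Z$ and $r=0$ elsewhere. The packet
$$u^\star(x')+T_A(\tilde w+w')$$
then vanishes outside the listed set. Moreover,
$$\|T_Kw'\|\le\Gamma\sqrt N\Delta/\mathcal M\le\frac1{2N\Gamma^2}.$$
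By (13) and (14), the packet is feasible for $x'$. ∎

An index into this list takes at most $\lceil4n(n+1)\log_2(2N)\rceil$ bits, whatever the conditioning of the plant and weights. The packets meet the original cost bound, so the stability guarantee for admissible tolerances still applies. The theorem asserts only the existence of the list, and its bound improves on a bit mask only for long horizons.

## 6 Conclusion

For single-input time-invariant plants, the sparsest packet can be computed in polynomial time up to order two and is NP-hard to compute at every fixed order from three on. The worst-case location information jumps at the same point, from $O(\log N)$ bits to $N$ bits. It returns to $O(n^2\log N)$ bits when $2n+1$ extra entries are allowed.

The hardness theorem concerns exact minimization. It uses unstable plants that change with the horizon, and exponentially small cost margins. It does not settle the complexity for stable plants, or for one fixed rational plant with varying weights. The least number of extra entries needed in Theorem 5.2 also remains open.
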